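\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{corollary}{Corollary}[subsection]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{property}{Property}[subsection]
\newtheorem{example}{Example}[subsection]
\newtheorem*{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\conj}{\mathbin{\text{\textcircled{$\scriptstyle\cap$}}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ed}{ed}

\title{Output-sensitive computation of the cautious and bold fusion rules of D-S Theory without decomposing the sources}
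\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Dempster-Shafer Theory (DST), the cautious rule fuses non-dogmatic belief functions that may share evidence. Existing exact methods first compute the conjunctive decomposition of each source, which can be exponentially larger than both the sources and the result. We show that this step can be avoided. For $K$ sources with $s$ focal sets in total on a frame $\Omega$, we compute the cautious combination exactly in $O(s^2(|\Omega|+KN))$ arithmetic and set operations, where $N$ is the number of focal sets of the result. For rational masses, the exact focal sets and $p$-bit approximations of their masses take $N$ times a polynomial in $p$ and in the input length in bit complexity. The method rests on a structure theorem: the sets on which the weights of the sources differ are generated under intersection by at most $s^2$ of them, and these can be found in polynomial time without computing any weight. The same results hold for the bold rule on subnormal sources. In contrast, unless $\mathrm{P}=\mathrm{NP}$, no other rule given by a t-norm that is idempotent in a neighborhood of $1$ allows its focal sets to be listed in time polynomial in the input and the output.
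\end{abstract}

\section{Introduction}

Dempster-Shafer Theory (DST) \cite{shafer} describes uncertain evidence about a state in a finite frame $\Omega$ by a \textit{mass function}, which distributes a unit of belief among the subsets of $\Omega$. The subsets that receive a positive share are the \textit{focal sets}. They are often few, even when $\Omega$ is large, and one would like the cost of fusing sources to depend on their number rather than on $2^{|\Omega|}$.

For two independent sources, this is immediate: Dempster's rule only intersects their focal sets in pairs. Sources that may have evidence in common call for another tool, the \textit{cautious rule} of Den\oe ux \cite{denoeux}, or its dual, the \textit{bold rule}. The cautious rule takes the conjunctive decomposition \cite{smets} of each source, which assigns a weight to each subset of $\Omega$, and keeps the smallest weight on each subset. Its definition thus involves the whole powerset.

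Work on the exact computation of this rule has aimed at computing the decompositions faster. The Fast M\"obius Transform \cite{kennes} does so in $O(|\Omega|2^{|\Omega|})$ operations. Chaveroche, Davoine and Cherfaoui \cite{cdc} showed that weights other than $1$ only occur on \textit{focal points}, i.e.\ intersections of focal sets, and obtained a cost at most quadratic in the number of focal points. They then extended this approach to general M\"obius transforms \cite{cdc-emt,cdc-journal}. Further savings come from fast transforms on lattices and posets \cite{bjorklund,kaski,pegolotti}, and from algorithms for transforms known to be sparse \cite{erginbas}.

However, no way of computing the decompositions can make cautious fusion depend polynomially on the focal sets involved. On a frame of $n$ states, two sources and their cautious combination can all have $O(n)$ focal sets while each source has $2^n$ focal points and at least $2^n-2$ weights other than $1$ (Example \ref{ex:gap}). This happens when the sources share evidence, which is the situation for which the rule was designed. In other cases, the result itself has exponentially many focal sets. The natural goal is therefore a cost polynomial in the sizes of the sources and of the result. To our knowledge, no such algorithm was known.

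We give one whose cost is linear in the size of the result. Let $K$ non-dogmatic sources have $s$ focal sets in total, and let their cautious combination have $N$ focal sets.
\begin{itemize}
\item The focal sets of the combination are described by those of one source and by at most $s^2$ further sets, computable in polynomial time (Theorems \ref{th:support} and \ref{th:gen}).
\item The combination is computed exactly in $O(s^2(|\Omega|+KN))$ arithmetic and set operations (Theorem \ref{th:main}). For rational inputs and a prescribed precision on the masses, the bit complexity is also linear in $N$, up to a polynomial factor (Theorem \ref{th:bits}).
\item The cautious rule is isolated in this respect. If the minimum is replaced by any other t-norm that is idempotent near $1$, it becomes NP-hard to decide whether fusing a source with itself creates a new focal set (Theorem \ref{th:hard}).
\end{itemize}

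Section \ref{sec:prelim} fixes notation and recalls known tools. Section \ref{sec:cautious} treats the cautious rule, and Section \ref{sec:tnorm} other t-norm based rules. Section \ref{sec:bold} derives the results for the bold rule, and Section \ref{sec:conclusion} concludes.

\section{Preliminary definitions}\label{sec:prelim}

A mass function is a map $m:2^\Omega\to[0,1]$ of sum $1$, where $\Omega$ is finite and nonempty. We allow $m(\emptyset)>0$. Its family of focal sets is $\F=\supp m$, where $\supp f=\{A : f(A)\neq0\}$. It is \textit{non-dogmatic} if $\Omega\in\F$, \textit{subnormal} if $\emptyset\in\F$, and \textit{vacuous} if $\F=\{\Omega\}$. The symbol $\subset$ denotes strict inclusion, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

For families $\E,\E'\subseteq2^\Omega$, we write $\E\sqcap\E'=\{A\cap B : A\in\E,\ B\in\E'\}$. We write $\gen{\E}$ for the family of all intersections of members of $\E$, including the empty intersection $\Omega$. A family $\LL$ is \textit{closed} if $\LL=\gen{\LL}$. In that case, $c_\LL(A)$ is the smallest member of $\LL$ containing $A$. The focal points of a non-dogmatic mass function are the members of $\gen{\F}$.

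Mass functions are given as lists of focal sets with their masses. An \textit{operation} is an arithmetic operation or comparison on numbers, or an intersection, inclusion test or dictionary access on subsets of $\Omega$. With bit vectors and tries, each set operation takes $O(|\Omega|)$ elementary steps.

\subsection{Representations for a cautious fusion}

\begin{definition}[\textit{Commonality and weight functions}]
The zeta transform of $f:2^\Omega\to\mathbb{R}$ is $\zeta f(A)=\sum_{B\supseteq A}f(B)$. It is invertible, with $f(A)=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\zeta f(B)$. The commonality function of $m$ is $q=\zeta m$. If $m$ is non-dogmatic, then $q>0$, and the conjunctive weight function $w>0$ is defined by
\[
\ln q=-\zeta(\ln w).
\]
Since $q(\emptyset)=1$, we have $q(A)=\prod_{B\not\supseteq A}w(B)$, a product in which $w(\Omega)$ does not appear.
\end{definition}

\begin{definition}[\textit{Conjunctive rule}]
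The conjunctive combination is
\[
(m_1\conj m_2)(A)=\sum_{F\cap F'=A}m_1(F)\,m_2(F').
\]
Its commonality function is $q_1q_2$. As masses are nonnegative, its family of focal sets is exactly $\F_1\sqcap\F_2$.

For $A\subset\Omega$ and $0<z<1$, the \textit{simple} mass function $A^z$ gives mass $1-z$ to $A$ and mass $z$ to $\Omega$. Its commonality is $1$ on the subsets of $A$ and $z$ elsewhere.
\end{definition}

\begin{definition}[\textit{Cautious rule} \cite{denoeux}]
The cautious combination of non-dogmatic mass functions $m_1,\dots,m_K$ is the mass function $m_\wedge$ with weights
\[
\forall A\subset\Omega,\qquad w_\wedge(A)=\min_i w_i(A).
\]
\end{definition}

\subsection{Transforms on closed families}

The three lemmas below are known. We include short proofs of the forms that we use. The second is the principle behind focal points \cite{cdc,cdc-journal}, and goes back to Rota's study of closure operators \cite{rota}. The third is a version of the transform of Bj\"orklund et al.\ \cite{bjorklund}.

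\begin{lemma}[\textit{Maximal sets}]\label{lem:max}
The families $\supp f$ and $\supp\zeta f$ have the same maximal members for inclusion.
\end{lemma}
\begin{proof}
If $A$ is maximal in $\supp f$, then $\zeta f(A)=f(A)\ne0$ and $\zeta f(B)=0$ for all $B\supset A$. So $A$ is maximal in $\supp\zeta f$. There are no other maximal members, since every member of $\supp\zeta f$ is contained in a maximal member of $\supp f$.
\end{proof}

\begin{lemma}[\textit{Support in a closed family}]\label{lem:closed}
If $\LL$ is closed, then $\supp f\subseteq\LL$ if and only if $\zeta f=(\zeta f)\circ c_\LL$.
\end{lemma}
\begin{proof}
A member of $\LL$ contains $A$ if and only if it contains $c_\LL(A)$, which gives the direct implication. Conversely, solving a triangular system gives a function $f'$ supported on $\LL$ with $\zeta f'=\zeta f$ on $\LL$. Then $\zeta f'=(\zeta f')\circ c_\LL=(\zeta f)\circ c_\LL=\zeta f$, so $f=f'$.
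\end{proof}

\begin{lemma}[\textit{Fast transform from generators}]\label{lem:fast}
Let $\LL=\gen{\{G_1,\dots,G_\gamma\}}$. In $O((\gamma+1)|\LL|)$ operations, one can list $\LL$ and, for $f$ supported on $\LL$, pass from $f$ to the restriction of $\zeta f$ to $\LL$, or back. Both maps use only additions and subtractions, and multiply $\ell^1$ norms on $\LL$ by at most $2^\gamma$.
\end{lemma}
\begin{proof}
To list $\LL$, start from $\{\Omega\}$ and, for $j=1,\dots,\gamma$, add the intersections of the current sets with $G_j$.

Call $A\in\LL$ \textit{$j$-movable} if $A\not\subseteq G_j$ and every $G_k$ with $k<j$ that contains $A\cap G_j$ also contains $A$. Once the numbers $|\{k<j : A\subseteq G_k\}|$ are tabulated, this is tested in $O(1)$ operations. Let $T_j$ be the linear map that adds $f(A)$ to $f(A\cap G_j)$ for every $j$-movable $A$. The sets that receive a value are not $j$-movable. Hence $T_j$ is inverted by subtracting instead of adding, and both maps at most double $\ell^1$ norms.

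It remains to show that $T_\gamma\cdots T_1$ is the zeta transform on $\LL$. Fix $B\in\LL$ and let $\LL_j=\{B\}\sqcap\gen{\{G_1,\dots,G_j\}}$. Then $\LL_0=\{B\}$ and $\LL_\gamma=\{A\in\LL : A\subseteq B\}$. By linearity, it suffices to show that $T_j$ maps the indicator of $\LL_{j-1}$ to that of $\LL_j$.

For $A\subseteq B$, let $\pi(A)$ be the intersection of $B$ with all $G_k\supseteq A$, $k<j$. This is the smallest member of $\LL_{j-1}$ containing $A$. If $A\in\LL_{j-1}$ is $j$-movable and $A'=A\cap G_j$, then $\pi(A')=\pi(A)=A\ne A'$. So $A'\in\LL_j\setminus\LL_{j-1}$, and $A'$ determines $A$. Conversely, if $A'\in\LL_j\setminus\LL_{j-1}$, then $\pi(A')\cap G_j=A'\neq\pi(A')$, and $\pi(A')$ is $j$-movable. Thus $T_j$ adds $1$ to each member of $\LL_j\setminus\LL_{j-1}$ and changes nothing else.
\end{proof}

\begin{remark}
With multiplications and divisions in place of additions and subtractions, the same procedure passes between a positive function $f$ on $\LL$ and $A\mapsto\prod_{B\in\LL,\,B\supseteq A}f(B)$. We call this the \textit{multiplicative} transform.
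\end{remark}

\section{Evidence based computation of the cautious rule}\label{sec:cautious}

Throughout this section, $m_1,\dots,m_K$ are non-dogmatic mass functions, with $K\ge2$ and $s=\sum_i|\F_i|$. We write $\F_\wedge$ for the family of focal sets of $m_\wedge$, and $N=|\F_\wedge|$.

We first identify a closed family that carries all the differences between the sources and has at most $N$ members. We then find its generators without knowing the weights. Finally, we perform the fusion on this family.

\subsection{Relative focal points}

\begin{definition}[\textit{Relative focal point}]
Let $\D$ be the family of sets $A\subset\Omega$ on which the weights $w_1(A),\dots,w_K(A)$ are not all equal. The \textit{relative focal points} of the sources are the members of $\R=\gen{\D}$.

Setting $d_i=\ln(w_1/w_i)$, we have
\begin{equation}\label{eq:d}
\zeta d_i=\ln\frac{q_i}{q_1},\qquad \D=\bigcup_i\supp d_i\setminus\{\Omega\}.
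\end{equation}
\end{definition}

\begin{property}[\textit{Relation to focal points}]\label{pr:rel}
By \eqref{eq:d} and Lemma \ref{lem:closed}, $\R$ is the smallest closed family $\LL$ such that all ratios $q_i/q_1$ are unchanged by composition with $c_\LL$. Applying the same lemma to the masses gives $\R\subseteq\gen{\F_1\cup\dots\cup\F_K}$. It also gives $\R=\gen{\F_1}$ when $K=2$ and $m_2$ is vacuous. So the focal points of \cite{cdc} are the focal points relative to total ignorance.
\end{property}

\begin{theorem}[\textit{Focal sets of the cautious combination}]\label{th:support}
For every $i$, we have
\[
\F_\wedge=\F_i\sqcap\R.
\]
In particular, $\R\subseteq\F_\wedge$ and $|\R|\le N\le|\F_i|\,|\R|$.
\end{theorem}
\begin{proof}
Let $\D_i=\{A\subset\Omega : w_\wedge(A)<w_i(A)\}$, so that $\D=\bigcup_i\D_i$. Let $\sigma_i$ be the conjunctive combination of the simple mass functions $A^{w_\wedge(A)/w_i(A)}$ for $A\in\D_i$; it is vacuous if $\D_i$ is empty. Comparing commonalities gives
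\begin{equation}\label{eq:sigma}
m_\wedge=m_i\conj\sigma_i,
\end{equation}
which is the argument used in \cite{denoeux} to show that $m_\wedge$ is a mass function. The focal sets of $\sigma_i$ are the members of $\gen{\D_i}$, so $\F_\wedge=\F_i\sqcap\gen{\D_i}$.

It follows that $\F_\wedge$ is stable under intersection with any member of $\D_i$. This holds for every $i$, so $\F_\wedge$ is stable under intersection with any member of $\R$. Hence
\[
\F_\wedge=\F_\wedge\sqcap\R=\F_i\sqcap\gen{\D_i}\sqcap\R=\F_i\sqcap\R.
\]
The last assertions follow from $\Omega\in\F_i$.
\end{proof}

The family $\R$ is defined by comparing exponentially many weights, each a product of up to $2^{|\Omega|}$ commonalities or their inverses. The next theorem replaces these comparisons by expressions of degree two in the masses.

\begin{definition}[\textit{Cross masses}]
For $2\le i\le K$, $\omega\in\Omega$ and $Z\subseteq\Omega$, let
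\begin{equation}\label{eq:nu}
\nu_{i,\omega}(Z)=\sum_{\substack{F\in\F_1,\ F'\in\F_i\\F\cap F'=Z}}m_1(F)\,m_i(F')\,\big([\omega\in F']-[\omega\in F]\big).
\end{equation}
Let $\NN_\omega=\bigcup_i\supp\nu_{i,\omega}$, and let $\G_\omega$ be the family of its maximal members. We set $\G=\bigcup_\omega\G_\omega$ and $\gamma=|\G|$.
\end{definition}

\begin{theorem}[\textit{Pair theorem}]\label{th:gen}
For each $\omega\in\Omega$, the family $\G_\omega$ consists of the maximal members of $\{A\in\D : \omega\notin A\}$. Moreover,
\[
\R=\gen{\G},\qquad \G\subseteq\bigcup_{i\ge2}\F_1\sqcap\F_i,\qquad\gamma\le\min(s^2,N),
\]
and $\G$ can be computed in $O(s^2(|\Omega|+\gamma))$ operations. For rational masses, this computation takes time polynomial in the length of the input.
\end{theorem}
\begin{proof}
Let $d_{i,\omega}(B)=[\omega\notin B]\,d_i(B)$. For any $A\subseteq\Omega$, write $A^+=A\cup\{\omega\}$. By \eqref{eq:d},
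\[
\zeta d_{i,\omega}(A)=\zeta d_i(A)-\zeta d_i(A^+)=\ln\frac{q_i(A)\,q_1(A^+)}{q_1(A)\,q_i(A^+)}.
\]
On the other hand, summing \eqref{eq:nu} over $Z\supseteq A$ gives
\[
\zeta\nu_{i,\omega}(A)=q_1(A)\,q_i(A^+)-q_1(A^+)\,q_i(A).
\]
These two expressions vanish on the same sets $A$. By Lemma \ref{lem:max}, applied twice, $\supp d_{i,\omega}$ and $\supp\nu_{i,\omega}$ have the same maximal members. The same is then true of their unions over $i$, which are $\{A\in\D : \omega\notin A\}$ and $\NN_\omega$. This proves the first assertion, and shows that $\G\subseteq\D$.

Now let $A\in\D$. For each $\omega\notin A$, some $G_\omega\in\G_\omega$ contains $A$, and it omits $\omega$. Thus $A=\bigcap_{\omega\notin A}G_\omega$, and $\R=\gen{\G}$. The inclusion of $\G$ in the pairwise intersections is clear from \eqref{eq:nu} and gives $\gamma\le s^2$. Theorem \ref{th:support} gives $\gamma\le N$.

To compute $\G$, first evaluate all cross masses in $O(s^2|\Omega|)$ operations. For each of the at most $s^2$ pairwise intersections $Z$, this gives $U(Z)=\{\omega : Z\in\NN_\omega\}$. Scan these sets $Z$ by decreasing cardinality. Keep $Z$ if some $\omega\in U(Z)$ belongs to all previously kept sets that contain $Z$.

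By induction, these previously kept sets are the members of $\G$ that strictly contain $Z$. If $Z\in\G_\omega$, then $\omega\in U(Z)$, and every member of $\D$ strictly containing $Z$ contains $\omega$. So $Z$ is kept. If $Z\notin\G$, then for each $\omega\in U(Z)$, the set $Z$ is strictly contained in a member of $\G_\omega$, which omits $\omega$. So $Z$ is discarded. Each test costs $O(\gamma+1)$ operations. The only numbers involved are sums of at most $s^2$ products of two input masses, which gives the last assertion.
\end{proof}

\begin{corollary}[\textit{Recognition of focal sets}]\label{co:member}
For rational masses, whether a given set $A$ is a focal set of $m_\wedge$ can be decided in time polynomial in the length of the input, whatever the value of $N$.
\end{corollary}
\begin{proof}
The set $c_\R(A)$ is the intersection of the members of $\G$ containing $A$. If $A=F\cap R$ with $R\in\R$, then $A\subseteq c_\R(A)\subseteq R$, so $A=F\cap c_\R(A)$. By Theorem \ref{th:support}, it suffices to test this last equality for each $F\in\F_1$.
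\end{proof}

\subsection{Computation of the mass function $m_\wedge$}

\begin{theorem}[\textit{Output-sensitive cautious fusion}]\label{th:main}
The cautious combination of $K$ non-dogmatic mass functions can be computed exactly in
\[
O\big(s^2(|\Omega|+\gamma)+(s+K\gamma)\,|\R|\big)
\]
operations, and therefore in $O\big(s^2(|\Omega|+KN)\big)$ operations.
\end{theorem}
\begin{proof}
We compute $\sigma_1$ and apply \eqref{eq:sigma}. All transforms are those of Lemma \ref{lem:fast}, on $\R$ with generators $\G$.
\begin{enumerate}
\item Compute $\G$ by Theorem \ref{th:gen}, and list $\R=\gen{\G}$.
\item Evaluate $q_1,\dots,q_K$ on $\R$ from their definition, in $O(s|\R|)$ operations.
\item For each $i\ge2$, apply the inverse multiplicative transform to $q_i/q_1$. Since $\supp d_i\subseteq\R$, equation \eqref{eq:d} shows that the result is $w_1/w_i$ on $\R$.
\item Set $\rho(\Omega)=1$ and, for the other $A\in\R$,
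\[
\rho(A)=\max_{1\le i\le K}\frac{w_1(A)}{w_i(A)}=\frac{w_1(A)}{w_\wedge(A)}.
\]
\item With one multiplicative transform, compute on $\R$ the commonality function of $\sigma_1$, namely
\[
A\longmapsto\prod_{B\in\R,\ B\not\supseteq A}\rho(B)^{-1}
=\prod_{B\in\R,\ B\supseteq A}\rho(B)\Big/\prod_{B\in\R}\rho(B).
\]
\item Apply the inverse additive transform. The result is $\sigma_1$, because $\supp\sigma_1=\gen{\D_1}\subseteq\R$.
\item Return $m_1\conj\sigma_1$, in $O(s|\R|)$ operations.
\end{enumerate}
There are $K+1$ transforms, which gives the first bound. The second follows from $\gamma\le\min(s^2,N)$ and $|\R|\le N$.
\end{proof}

Only ratios of weights appear in this algorithm. Their numerators and denominators may be long, so we also give a bound that does not count arithmetic at unit cost.

\begin{theorem}[\textit{Bit complexity}]\label{th:bits}
Suppose that the non-dogmatic sources have rational masses, and let $\ell$ be the binary length of the input, with sets written as bit vectors. Given an integer $p\ge1$, a deterministic algorithm lists $\F_\wedge$ exactly and returns rational numbers $\tilde m(A)$ with
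\[
\sum_{A\in\F_\wedge}|\tilde m(A)-m_\wedge(A)|\le2^{-p}
\]
in time $N\,(\ell+p)^{O(1)}$.
\end{theorem}
\begin{proof}
Steps 1 and 2, and the listing of $\F_\wedge=\F_1\sqcap\R$, are performed exactly within this time. We perform steps 3 to 5 on logarithms, in fixed-point arithmetic with unit $\eta$. Let $r=|\R|\le2^\gamma$.

Approximate each $\ln(q_i(A)/q_1(A))$ within $\eta$. Additions and subtractions introduce no further rounding. By Lemma \ref{lem:fast}, each $d_i$ is obtained with $\ell^1$ error at most $2^\gamma r\eta$. So $\ln\rho$ is obtained with $\ell^1$ error at most $K2^\gamma r\eta$, and its computed values are nonnegative because $d_1=0$.

Each exponent $-\sum_{B\not\supseteq A}\ln\rho(B)$ in step 5 therefore has error at most $K2^\gamma r\eta$, and both its true and computed values are nonpositive. The exponential is $1$-Lipschitz on $(-\infty,0]$. Evaluating it within $\eta$ gives the commonalities of $\sigma_1$ with $\ell^1$ error at most $2K2^\gamma r^2\eta$. After step 6, the error is at most $2K4^\gamma r^2\eta\le2K16^\gamma\eta$. Step 7, performed exactly, does not increase it.

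It thus suffices to take $\log_2(1/\eta)=p+4\gamma+\lceil\log_2(2K)\rceil$, which is polynomial in $\ell+p$. The initial logarithms have absolute value $O(\ell)$, because $m_i(\Omega)\le q_i\le1$. Each transform multiplies norms by at most $2^\gamma$, so all numbers have polynomial length. Logarithms and exponentials are computed to this precision in polynomial time, exponentials of arguments below $\ln\eta$ being replaced by $0$.
\end{proof}

\begin{corollary}[\textit{Weight based ordering}]\label{co:order}
For two non-dogmatic mass functions, the ordering $m_1\sqsubseteq_w m_2$ of \cite{denoeux}, i.e.\ $w_1(A)\le w_2(A)$ for all $A\subset\Omega$, can be decided in $O(s^2(|\Omega|+s))$ operations.
\end{corollary}
\begin{proof}
The ordering holds if and only if $m_\wedge=m_1$. In that case, $\gamma\le|\R|\le|\F_1|$ by Theorem \ref{th:support}. Run step 1, and answer no as soon as more than $|\F_1|$ members of $\G$ or of $\R$ are found. Otherwise, finish the algorithm and compare its result with $m_1$.
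\end{proof}

\begin{corollary}[\textit{Unknown shared evidence}]\label{co:shared}
Suppose that $m_i=m_0\conj a_i$ for all $i$, where $m_0,a_1,\dots,a_K$ are non-dogmatic mass functions that need not be known. Let $\E$ be the family of all focal sets of $a_1,\dots,a_K$. Then $\R\subseteq\gen{\E}$, and $m_\wedge$ is computed in $O\big(s^2(|\Omega|+K|\gen{\E}|)\big)$ operations, however many focal points $m_0$ has.
\end{corollary}
\begin{proof}
The commonality of $m_0$ cancels in $q_i/q_1$, so Property \ref{pr:rel} gives $\R\subseteq\gen{\E}$. Apply the first bound of Theorem \ref{th:main}, with $\gamma\le\min(s^2,|\R|)$.
\end{proof}

\subsection{Comparison with the decomposition of the sources}

The following consequence of Frullani's integral lets us evaluate weights in examples.

\begin{lemma}[\textit{Integral formula}]\label{lem:int}
Let $m$ be non-dogmatic. For $C\ne\emptyset$, let $x_C=m(\Omega\setminus C)/m(\Omega)$, and let $Q(Y)=\sum_{\emptyset\ne C\subseteq Y}x_C$. For every nonempty $X\subseteq\Omega$,
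\[
\ln w(\Omega\setminus X)=\int_0^\infty\Phi_X(\tau)\,e^{-\tau}\,\frac{d\tau}{\tau},
\qquad\text{where}\quad
\Phi_X(\tau)=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}e^{-\tau Q(Y)}.
\]
\end{lemma}
\begin{proof}
We have $\ln w(\Omega\setminus X)=-\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}\ln q(\Omega\setminus Y)$ and $q(\Omega\setminus Y)=m(\Omega)(1+Q(Y))$. Substitute $\ln(1+Q)=\int_0^\infty(1-e^{-\tau Q})e^{-\tau}\,d\tau/\tau$. The terms that do not depend on $Y$ cancel, since $X\ne\emptyset$.
\end{proof}

\begin{example}[\textit{Exponential gain}]\label{ex:gap}
Let $|\Omega|=n$, and let the focal sets of $m_0$ be $\Omega$ and all complements of singletons. This is the worst case identified in \cite{cdc}. For every nonempty $X$, Lemma \ref{lem:int} gives
\begin{equation}\label{eq:cosingle}
\ln w_0(\Omega\setminus X)=(-1)^{|X|}\int_0^\infty\prod_{\omega\in X}\big(1-e^{-\tau x_{\{\omega\}}}\big)\,e^{-\tau}\,\frac{d\tau}{\tau}\ \ne\ 0.
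\end{equation}
Suppose that two agents receive $m_0$ and each adds a simple mass function, so that $m_i=m_0\conj A_i^{z_i}$. Each source has at most $2(n+1)$ focal sets, but it has $2^n$ focal points and at least $2^n-2$ weights other than $1$. Any method that lists either of these needs exponential time. In contrast, $\R\subseteq\{\Omega,A_1,A_2,A_1\cap A_2\}$ and $N\le4(n+1)$. Our algorithm, given only $m_1$ and $m_2$, uses $O(n^3)$ operations.
\end{example}

\begin{example}[\textit{Quadratically many generators}]
Let $m_1$ and $m_2$ both have the focal sets of $m_0$ above, so that $s=2(n+1)$. Split $\Omega$ into two halves $U$ and $V$. Suppose that $x_{\{\omega\}}$ is the same for both sources when $\omega\in V$, and is larger for $m_2$ when $\omega\in U$. By \eqref{eq:cosingle}, $\Omega\setminus X\in\D$ if and only if $X$ meets $U$. So $\G$ consists of the sets $\Omega\setminus\{u\}$ and $\Omega\setminus\{u,v\}$ with $u\in U$ and $v\in V$. None of them is an intersection of larger members of $\R$. The order $s^2$ in Theorem \ref{th:gen} is therefore optimal.
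\end{example}

\section{Other t-norm based rules}\label{sec:tnorm}

\subsection{Rules for which all focal points are needed}

A \textit{t-norm} on $(0,\infty]$ is a commutative, associative and nondecreasing operation $*$ with neutral element $\infty$. It satisfies $a*b\le\min(a,b)$. It defines a fusion rule on non-dogmatic mass functions \cite{denoeux,pichon}: $m_1\circledast m_2$ has weights $w_1(A)*w_2(A)$ for $A\subset\Omega$.

The proof of Theorem \ref{th:support} only uses that the new weights are positive and no larger than those of each source. It therefore shows that the focal sets of $m_1\circledast m_2$ form the family
\begin{equation}\label{eq:star}
\F_1\sqcap\gen{\D^*},\qquad \D^*=\{A\subset\Omega : w_1(A)*w_2(A)<\max(w_1(A),w_2(A))\}.
\end{equation}

\begin{property}[\textit{No idempotent element below $1$}]\label{pr:arch}
If $1*1=1$ and $z*z<z$ for all $z\in(0,1)$, then the focal sets of $m_1\circledast m_2$ are exactly the members of $\gen{\F_1\cup\F_2}$. The rule can then be computed with $O(sN)$ operations and $O(N)$ evaluations of $*$, where $N$ is the number of focal sets of the result.
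\end{property}
\begin{proof}
By Lemma \ref{lem:closed}, both weights equal $1$ outside $\gen{\F_1\cup\F_2}$, so this family contains $\D^*$. Conversely, $\D^*$ contains $\mathcal{W}_i=\{A\subset\Omega : w_i(A)<1\}$ for $i=1,2$. Combine $m_i$ conjunctively with $A^{1/w_i(A)}$ for all $A\subset\Omega$ such that $w_i(A)>1$. This preserves every focal set of $m_i$ and yields a mass function whose focal sets form $\gen{\mathcal{W}_i}$. Hence $\F_i\subseteq\gen{\D^*}$, and \eqref{eq:star} gives the first assertion. For the second, decompose the sources and recompose the result on $\gen{\F_1\cup\F_2}$, using Lemma \ref{lem:fast}.
\end{proof}

For such rules, the focal point approach of \cite{cdc} is thus already output-sensitive.

\subsection{Rules with no output-polynomial algorithm}

\begin{theorem}[\textit{Isolation of the cautious rule}]\label{th:hard}
Fix a t-norm $*$ on $(0,\infty]$, other than the minimum, such that $z*z=z$ for all $z$ in a neighborhood of $1$. Given a non-dogmatic mass function $m$ with rational masses, it is NP-hard to decide whether $m\circledast m$ has a focal set that $m$ does not have. Consequently, unless $\mathrm{P}=\mathrm{NP}$, no algorithm lists the focal sets of $m_1\circledast m_2$ in time polynomial in their number and in the length of the input.
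\end{theorem}
\begin{proof}
We reduce from the independent set problem \cite{karp}. We build a mass function whose weights are all close to $1$ on negative instances, and which has a non-idempotent weight on positive instances.

\textit{Constants.} If every element were idempotent, then $a\le b$ would imply $a=a*a\le a*b\le a$, and $*$ would be the minimum. So $z_0*z_0<z_0$ for some finite $z_0$. By monotonicity, no element of $(z_0*z_0,z_0]$ is idempotent. We can therefore fix a sign $\varepsilon\in\{-1,1\}$ and rational numbers $\kappa>0$ and $0<\theta<1$ such that
\begin{equation}\label{eq:window}
\theta\kappa\le\varepsilon\ln z\le\kappa\quad\Longrightarrow\quad z*z<z.
\end{equation}
Let
\[
\varphi(u)=2-3e^{-u}+e^{-3u},\qquad\lambda=\max_{u>0}\frac{\ln\varphi(u)}{u}.
\]
For $u\ge0$, the function $\varphi$ is increasing and $0\le\varphi(u)\le\min(2,3u)$. We have $\varphi(1)<1$, $\varphi(2)>e^{2/5}$ and $(\ln2)/4<1/5$. So the maximum is attained at some $u_0\in[1,4]$, and $1/5<\lambda<1$. A grid search on $[1,4]$ approximates $\lambda$ within any $\delta>0$ in time polynomial in $1/\delta$.

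\textit{Construction.} Consider a simple graph $(V,E)$ with $n$ vertices and an integer $1\le k\le n$. We may assume that $n$ exceeds any constant depending on $*$. Write $\ed(Y)$ for the number of edges inside $Y\subseteq V$. Set
\[
y=n^{-3},\qquad M=120n,\qquad x=y/M,\qquad\beta=\lambda y=\lambda xM.
\]
Using an approximation of $\lambda$, compute in polynomial time a positive integer $M_0=O(n^4)$ such that
\begin{equation}\label{eq:M0}
\big|\lambda xM_0-1+(k-\tfrac12)\beta\big|\le\beta/4.
\end{equation}
Let $L=M_0+nM$, and let $T=O(L)$ be the least nonnegative integer with $2^L\theta^T\le\kappa$.

The frame $\Omega$ is the disjoint union of $V$, of $L$ triples of states, and of extra states $t_*,t_0,\dots,t_T$. We attach $M$ triples to each vertex and leave $M_0$ triples unattached. In the notation of Lemma \ref{lem:int}, we define $m$ by the following nonzero values of $x_C$:
\begin{itemize}
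\item $x_C=y$ if $C$ is an edge;
\item $x_C=x$ if $C$ consists of two states of one triple, together with the vertex of this triple if it is attached;
\item $x_{\{t_*\}}=x$, and $x_{\{t_j\}}=x\theta^j$ for $0\le j\le T$.
\end{itemize}
With $m(\Omega)=1/(1+\sum_Cx_C)$, this gives a rational mass function in polynomial time.

\textit{Form of the weights.} Fix a nonempty $X\subseteq\Omega$. Let $W$ be the set of vertices having an attached triple that meets $X$. In the sum defining $\Phi_X$, fix $Y\cap V$. The remaining sum factors over the extra states in $X$ and the triples meeting $X$. An extra state $t$ contributes $e^{-\tau x_{\{t\}}}-1$. A triple attached to a vertex outside $Y$ contributes $0$. Any other triple contributes $0$, $e^{-\tau x}-1$ or $\varphi(\tau x)$, according as it meets $X$ in one, two or three states.

Let $\Pi(\tau)$ be the product of these contributions when $W\subseteq Y$. Then $\Phi_X=\Pi\Psi$, where
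\[
\Psi(\tau)=\sum_{W\subseteq Y\subseteq X\cap V}(-1)^{|(X\cap V)\setminus Y|}e^{-\tau y\ed(Y)}
=\sum_{\substack{J\subseteq E\\W\cup V(J)=X\cap V}}(e^{-\tau y}-1)^{|J|}.
\]
Here $V(J)$ is the set of endpoints of the edges in $J$. The second equality follows from the expansion $e^{-\tau y\ed(Y)}=\sum_{J\subseteq E}(e^{-\tau y}-1)^{|J|}[V(J)\subseteq Y]$. The two expressions give
\begin{equation}\label{eq:psi}
|\Psi(\tau)|\le2^ne^{-\tau y\ed(W)}\qquad\text{and}\qquad|\Psi(\tau)|\le(1+\tau y)^{|E|}\le e^{\tau/(2n)}.
\end{equation}

\textit{Negative instances.} Suppose that there is no independent set of size $k$. We claim that $|\ln w(\Omega\setminus X)|\le1/n$ for every nonempty $X$.

If $X\subseteq V$, then $\Pi=1$, $W=\emptyset$, and the term $J=\emptyset$ is absent from $\Psi$. So $|\Phi_X(\tau)|\le e^{\tau/(2n)}-1$, and $|\ln w(\Omega\setminus X)|\le-\ln(1-\frac1{2n})\le1/n$.

Otherwise, $\Pi$ has at least one factor, and each factor has absolute value at most $3\tau x$. Let $\tau_0=8n/\beta$, so that $3\tau_0x=1/(5\lambda)\le1$. For $\tau\le\tau_0$, the second bound in \eqref{eq:psi} gives
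\[
|\Phi_X(\tau)|\,e^{-\tau}/\tau\le3x\,e^{-\tau/2}\le3x\,e^{-\beta\tau/8}.
\]
For $\tau>\tau_0$, bound one factor of $\Pi$ by $3\tau x$. Among the others, at most $M_0+M|W|$ come from complete triples and are at most $e^{\lambda x\tau}$, and the rest have absolute value at most $1$. Deleting one endpoint of each edge inside $W$ leaves an independent set, so $|W|-\ed(W)\le k-1$. Since $y\ge\beta$, equation \eqref{eq:M0} yields
\[
\lambda x(M_0+M|W|)-y\ed(W)-1\le-(k-\tfrac12)\beta+\tfrac{\beta}{4}+(k-1)\beta=-\tfrac{\beta}{4}.
\]
The first bound in \eqref{eq:psi} now gives
\[
|\Phi_X(\tau)|\,e^{-\tau}/\tau\le3x\,2^ne^{-\beta\tau/4}\le3x\,e^{-\beta\tau/8}.
\]
Integrating over both ranges, we get $|\ln w(\Omega\setminus X)|\le24x/\beta=1/(5\lambda n)\le1/n$, as claimed. For large $n$, the weights of all proper subsets of $\Omega$ are thus idempotent, and $m\circledast m=m$.

\textit{Positive instances.} Let $W$ be an independent set of size $k$. For $0\le j\le T$, let $X_j$ consist of $W$, all triples attached to $W$, all unattached triples and $t_j$, together with $t_*$ if $\varepsilon=1$. Then $\Psi=1$. With $r=M_0+kM$, we have
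\[
I_j:=\varepsilon\ln w(\Omega\setminus X_j)=\int_0^\infty\varphi(\tau x)^r\,\big(1-e^{-\tau x\theta^j}\big)\big(1-e^{-\tau x}\big)^{[\varepsilon=1]}e^{-\tau}\,\frac{d\tau}{\tau}.
\]
By \eqref{eq:M0}, $\lambda xr\ge1+\beta/4$. Let $\tau_1=u_0/x$, so that $\beta\tau_1\ge24n$ and $\tau_1\le480n^4$. On $[\tau_1,\tau_1+1]$, we have $\varphi(\tau x)^r\ge e^{\lambda u_0r}\ge e^{(1+\beta/4)\tau_1}$ and $1-e^{-\tau x}\ge1/2$. Hence, for large $n$,
\[
I_0\ge\frac{e^{\beta\tau_1/4-1}}{4(\tau_1+1)}\ge\frac{e^{6n-1}}{4(480n^4+1)}>\kappa.
\]
On the other hand, $I_T\le2^rx\theta^T\le\kappa$. Moreover, $I_{j+1}\ge\theta I_j$, because $1-e^{-\theta u}\ge\theta(1-e^{-u})$ for $u\geq0$. So the first $j$ with $I_j\le\kappa$ satisfies $\theta\kappa\le I_j\le\kappa$. By \eqref{eq:window} and \eqref{eq:star}, $\Omega\setminus X_j$ is a focal set of $m\circledast m$. It is not a focal set of $m$, since $|X_j|>3$. This completes the reduction.

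Finally, suppose that a listing algorithm as in the statement exists. Run it on $(m,m)$ for the polynomial time allowed to an output of $|\F|$ sets. It stops within this time with the list $\F$ if and only if the instance is negative. This would imply $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\begin{example}[\textit{Dubois-Prade t-norms}]
For $\alpha\in[0,1]$, let $a*b=ab/\max(a,b,\alpha)$ if $a,b\le1$, and $a*b=\min(a,b)$ otherwise. The value $\alpha=0$ gives the cautious rule, covered by Theorem \ref{th:main}. The value $\alpha=1$ is covered by Property \ref{pr:arch}. For every $\alpha$ strictly between these two tractable cases, the idempotent elements are those of $[\alpha,\infty]$, and Theorem \ref{th:hard} applies.
\end{example}

\section{Transposition to the computation of the bold rule}\label{sec:bold}

\subsection{Dual relative focal points}

For a subnormal mass function $m$, the mass function $\overline m(A)=m(\Omega\setminus A)$ is non-dogmatic. The disjunctive weights of $m$ are $v(A)=\overline w(\Omega\setminus A)$, where $\overline w$ is the conjunctive weight function of $\overline m$. The bold combination $m_\vee$ of subnormal sources has weights $\min_iv_i(A)$ for $A\ne\emptyset$ \cite{denoeux}. Thus $\overline{m_\vee}$ is the cautious combination of $\overline m_1,\dots,\overline m_K$.

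\begin{definition}[\textit{Dual relative focal point}]
For each $\omega\in\Omega$, take the minimal sets $Z$ such that, for some $i\ge2$,
\[
\sum_{\substack{F\in\F_1,\ F'\in\F_i\\F\cup F'=Z}}m_1(F)\,m_i(F')\,\big([\omega\in F']-[\omega\in F]\big)\ne0.
\]
Let $\overline\G$ be the family of all sets obtained in this way. The \textit{dual relative focal points} are the unions of members of $\overline\G$, including the empty union.
\end{definition}

\subsection{Computation of the mass function $m_\vee$}

\begin{corollary}[\textit{Output-sensitive bold fusion}]
Let $m_1,\dots,m_K$ be subnormal, with $s$ focal sets in total. Then $|\overline\G|\le s^2$, and the focal sets of $m_\vee$ are the sets $F\cup R$, where $F\in\F_1$ and $R$ is a dual relative focal point. If there are $N$ of them, $m_\vee$ can be computed exactly in $O(s^2(|\Omega|+KN))$ operations. For rational masses, the conclusions of Corollary \ref{co:member} and Theorem \ref{th:bits} also hold for $m_\vee$.
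\end{corollary}
\begin{proof}
Apply Section \ref{sec:cautious} to $\overline m_1,\dots,\overline m_K$. Complementation exchanges intersections with unions and maximal sets with minimal ones, and only changes the sign of the difference in \eqref{eq:nu}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:conclusion}

The cautious and bold rules are defined through decompositions of the sources, but they can be computed without them. The sets on which the weights differ generate a family no larger than the result, and pairs of focal sets suffice to find its generators. On the whole domain of each rule, the number of operations is therefore linear in the number of focal sets of the result, up to a factor polynomial in the input. For the other t-norms that are idempotent near $1$, even a polynomial dependence is impossible unless $\mathrm{P}=\mathrm{NP}$.

The gain over focal points comes from exact equalities between weights, such as those produced by shared evidence. Rounding the sources separately can destroy these equalities and enlarge the result itself, so our method needs exact input masses.

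Two questions remain. First, the exact masses in Theorem \ref{th:main} and the test of Corollary \ref{co:order} count arithmetic at unit cost. We do not know whether they can be obtained with a bit complexity polynomial in the lengths of the input and the output. Second, Property \ref{pr:arch} and Theorem \ref{th:hard} do not cover all t-norms, nor the uninorm based rules of \cite{pichon}, whose classification we leave open.

\end{document}
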